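# Sample-Dependent Corruptions Can Erase the Column Space of an Undersampled Low-Rank Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs, in robust matrix completion, to let the adversary see which entries were sampled. We study recovery of the column space of an $m\times n$ matrix of rank $r$ with Gaussian coefficients. About $d$ entries of each column are observed, an $\epsilon$ fraction of each row and column is corrupted, and $\epsilon^{-1}\log n\lesssim d\lesssim r\lesssim m\le n$.

When the left factor has random signs and $\epsilon^2r^2/d\gtrsim\log n$, we construct an adversary that erases order $\min(r,\epsilon^2r^2/d)$ directions of the column space. For $n\ge m^4$, this number is optimal up to a factor $O(\log^2(2/\epsilon))$. In particular, if $d\lesssim\epsilon^2r$, the adversary turns the observations into white noise. If instead the corruptions are independent of the sample and $n\ge m^4$, a spectral method loses only an $O(\epsilon\log(2/\epsilon))$ fraction of the directions. For $n\ge m^4$ we also determine the minimax principal-angle error up to logarithmic factors, in this model and in a noisy one.

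## 1 Introduction

### Background

Many guarantees for robust matrix completion assume an *oblivious* adversary, who corrupts the matrix before the sample is drawn. Singh [1] considers an *adaptive* adversary, who sees the sample first. For a robust version of alternating minimization, that paper states a recovery guarantee at a corruption fraction of order $1/r^2$, compared with $1/r$ in the oblivious case. It leaves open what independence really contributes, and it asks about information-theoretic limits under noise.

The analysis in [1] tracks the column space. An initialization finds it to within principal-angle distance $1/2$, and the iterations refine it. With bounded incoherence and condition number, the guarantee asks for at least order $r^{4.5}\log n$ entries per column.

The column space can be learned from far less. Suppose rows are movies, columns are users, and users greatly outnumber movies. If each user rates fewer than $r$ movies, no column can be completed. The movie features can still be learned by pooling the users. We ask how far the subspace guarantee of [1] extends into this range, and whether independence remains dispensable there.

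### Related Work

Robust completion has been analyzed with oblivious or random corruptions in [2, 3, 4], and minimax rates for noisy completion appear in [5]. These results concern the whole matrix, and are informative when there are more than $r$ entries per column.

Subspace estimation from fewer entries is studied without corruptions in [6, 7, 8, 9, 10]. Our spectral method is the reweighted covariance estimator of Lounici [6], applied to clipped data. Pacreau and Lounici [11] treat covariance estimation with missing values and cellwise contamination. We know of no earlier separation between the two adversaries for subspace recovery.

Canonne et al. [12] separate adaptive from oblivious contamination in mean testing. Blanc and Valiant [13] show that, for independent samples, the two are equivalent after a polynomial increase in sample size. Our gap persists under any polynomial increase in the number of columns. There is no conflict, because their oblivious adversary could act on a column together with its sampling pattern.

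The closest technical precedent is the work of Liu et al. [14], who use couplings in Hamming distance to study mean estimation under coordinate-level corruption. Marton's inequality [15] bounds the expected Hamming cost of reaching a product measure. We need targets that are not product measures, and budgets that hold in every row and column at once. Our matching estimator follows the minimum-distance method [16, 17].

### Contributions

We show that independence cannot be dropped for free, even without noise, and we determine the adaptive limit. The table shows the tolerable corruption fraction for a random sign factor. It assumes $\epsilon^{-1}\log n\lesssim d\lesssim r\lesssim m$ and $n\ge m^4$, and it omits logarithmic factors.

| Goal | Oblivious: sufficient | Adaptive: necessary and sufficient |
|---|---|---|
| Principal-angle distance at most $1/2$ | $\epsilon\lesssim 1/\sqrt r$ | $\epsilon\lesssim\sqrt d/r$ |
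| Lose at most 1% of the directions | $\epsilon\lesssim 1$ | $\epsilon\lesssim\sqrt{d/r}$ |

At a small constant $\epsilon$, order $\log n$ entries per column suffice against an oblivious adversary. Against an adaptive one, every estimator fails from that level up to order $r$.

These results do not show that the fraction $1/r^2$ in [1] is necessary for exact completion when $d\gg r$. They locate the limit of its subspace guarantee when columns are undersampled.

### Paper Organization

Section 2 gives the model. Section 3 describes the attack and the spectral method, and states the theorems. Section 4 explains the two main lemmas, and Section 5 lists open questions. Appendix A contains the proofs.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean and operator norms, and $A_i$ for row $i$ of $A$. For an index set $J$, the matrix $A_J$ consists of the rows of the factor $A$ in $J$. For an $m\times m$ matrix $\Sigma$, the matrix $\Sigma_J$ is the principal submatrix. The letters $C,c$ denote positive absolute constants, and $C_0$ is a sufficiently large absolute constant. "With high probability" means with probability at least $1-1/n$.

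**Definition 1.** *Let $P$ and $\widehat P$ be orthogonal projections of rank $r$, with principal angles $\theta_1,\dots,\theta_r$ between their ranges. Set*
$$\mathrm{dist}(\widehat P,P)=\|\widehat P-P\|=\max_i\sin\theta_i,\qquad \mathrm{loss}(\widehat P,P)=\|(I-\widehat P)P\|_F^2=\sum_i\sin^2\theta_i .$$

The first quantity is the distance used in [1]. The second counts lost directions and equals $\frac12\|\widehat P-P\|_F^2$.

**Assumption 1. The matrix.** *We have $L^*=AZ$ and $X=L^*+\sigma W$, where $Z\in\mathbb R^{r\times n}$ and $W\in\mathbb R^{m\times n}$ have independent standard Gaussian entries. The factor $A\in\mathbb R^{m\times r}$ lies in the class $\mathcal A$ defined by*
$$\max_i\|A_i\|\le2,\qquad \frac{m}{2\rho}I\preceq A^TA\preceq\frac{2m}{\rho}I .$$
*In the noiseless case, $\sigma=0$ and $\rho=r$. In the noisy case, $\sigma=1$ and $\rho\ge r$ is arbitrary.*

**Assumption 2. The sample.** *Each entry belongs to $\Omega$ independently with probability $p=d/m$, independently of the matrix. The parameters satisfy*
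$$0<\epsilon\le\tfrac12,\qquad \frac{C_0\log n}{\epsilon}\le d\le\frac{\rho}{C_0},\qquad C_0\rho\le m\le n .$$

**Assumption 3. The corruptions.** *The estimator knows the parameters and receives $\Omega$ and the entries of $M=X+S$ on $\Omega$. The matrix $S$ is chosen by one of two adversaries.*

- *An adaptive adversary sees $A,Z,W,\Omega$ and changes at most an $\epsilon$ fraction of the observed entries in each row and each column.*
- *An oblivious adversary sees $A,Z,W$ but not $\Omega$, and changes at most an $\epsilon$ fraction of all entries in each row and each column.*

The adaptive budget is that of [1], and the oblivious budget is that of [2]. Some lower bound on $\epsilon d$ is needed, since an adaptive adversary cannot touch a column with fewer than $1/\epsilon$ observations.

The goal is to estimate the projection $P$ onto the column space of $A$. The columns of $X$ are independent with law $N(0,\Sigma)$, where $\Sigma=AA^T+\sigma^2I$. We write $J_j$ for the set of rows observed in column $j$, and put
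$$\gamma=\frac{\epsilon\rho}{\sqrt d},\qquad \ell=\log\frac2\epsilon .$$

In the noiseless case, a *random sign factor* has independent uniform entries $\pm1/\sqrt r$. With high probability it lies in $\mathcal A$ (Lemma 7).

## 3 Algorithms and Main Results

The attack makes data with covariance $\Sigma$ look like clean data with covariance $\Sigma+\Delta$. A *maximal coupling* of two laws is one that disagrees with probability equal to their total variation distance.

> **Algorithm 1: Covariance substitution**
>
> **Input:** $\Omega$, $X$, $\Sigma$, and a symmetric matrix $\Delta$.
>
> For each column $j$, independently, with $J=J_j$ and observed vector $x\in\mathbb R^J$:
>
> 1. Consider independent $y\sim N(0,\Sigma_J-I/2)$ and $g,w\sim N(0,I)$. Draw them conditionally on $x=y+(g+w)/2$.
> 2. Set $F=(I+4\Delta_J)^{1/2}-I$ and $v=Fg$.
> 3. For each $i\in J$ independently, draw $\widetilde w_i$ given $w_i$ from a maximal coupling of $N(0,1)$ and $N(v_i,1)$.
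> 4. Set $x'=y+(g+\widetilde w)/2$.
>
> **Return** the columns $x'$ if they respect the adaptive budget. Otherwise return the original columns.

Our main result is the following lower bound.

**Theorem 1.** *Consider the noiseless case with a random sign factor, under Assumption 2. Let $1\le k\le r$ be an integer with*
$$\frac{\epsilon^2r^2}{d}\ge C_0(k+\log n).$$
*There is an adaptive adversary whose output, with high probability, equals an array $X'$ on $\Omega$ such that $(\Omega,X')$ is independent of the last $k$ columns of $A$. If $k=r$, the entries of $X'$ are independent standard Gaussians given $(A,\Omega)$. Against this adversary, every estimator satisfies, with probability at least $0.9$,*
$$\mathrm{loss}(\widehat P,P)\ge0.9k\qquad\text{and}\qquad \mathrm{dist}(\widehat P,P)\ge0.99 .$$

No adversary can erase many more directions.

**Theorem 2.** *Consider the noiseless case with a random sign factor, under Assumption 2, and let $n\ge m^4$. There is an estimator that, against every adaptive adversary, satisfies with high probability*
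$$\mathrm{loss}(\widehat P,P)\le C\ell^2\,\frac{\epsilon^2r^2}{d}.$$

This estimator uses exhaustive search. For the principal angle, a polynomial-time method is nearly optimal over all of $\mathcal A$.

> **Algorithm 2: Clipped spectral estimation**
>
> 1. Let $\psi$ clip each entry to $[-\tau,\tau]$, where $\tau=\sqrt{10\ell}$.
> 2. For a matrix $Y$, define
> $$\mathcal G(Y)_{ii'}=\frac1{np^2}\sum_{j:\,i,i'\in J_j}Y_{ij}Y_{i'j}\quad(i\ne i'),\qquad \mathcal G(Y)_{ii}=\frac1{np}\sum_{j:\,i\in J_j}Y_{ij}^2 .$$
> 3. **Return** the projection onto the top $r$ eigenvectors of $\mathcal G(\psi(M))$.

**Theorem 3.** *Let Assumptions 1–3 hold, with or without noise.*

*(a) For every estimator there are $A\in\mathcal A$ and an adaptive adversary such that, with probability at least $0.4$,*
$$\mathrm{dist}(\widehat P,P)\ge c\min\big(1,\gamma/\sqrt{\log n}\big).$$

*(b) If $n\ge m^4$, then for every $A\in\mathcal A$ and every adaptive adversary, Algorithm 2 satisfies $\mathrm{dist}(\widehat P,P)\le C\gamma\sqrt\ell$ with high probability.*

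The same algorithm does better when the corruptions are independent of the sample.

**Theorem 4.** *Let Assumptions 1–3 hold, with or without noise, and let $n\ge m^4$. For every $A\in\mathcal A$ and every oblivious adversary, Algorithm 2 satisfies with high probability*
$$\mathrm{dist}(\widehat P,P)\le C\epsilon\sqrt{\rho\ell},\qquad \mathrm{loss}(\widehat P,P)\le C\epsilon\rho\ell .$$

With noise, the separation does not need $d<r$. Take $r=1$, $\epsilon=d^{-3/4}$, $\rho=d^{7/5}$, $m=d^2$ and $n=m^4$, and let $d\to\infty$. The oblivious error tends to zero, while the adaptive minimax error stays above a constant.

## 4 Analysis

Much fewer than $r$ rows of a typical factor are nearly orthonormal. The observed part of a column therefore has covariance at least $I/2$. It can be written as a Gaussian vector plus independent white noise, although the matrix itself is noiseless. A small shift of that noise can be imitated by redrawing a few of its coordinates.

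The adversary only has to repair correlations among rows that are observed together. This is where knowledge of $\Omega$ enters. The chance of changing entry $i$ is governed by row $i$ of $\Delta_J$, which has only about $d$ coordinates.

Call $\Omega$ *balanced* if every column has between $d/2$ and $2d$ observations, and every row has between $pn/2$ and $2pn$.

**Lemma 5.** *Under Assumption 2, fix a balanced $\Omega$. Suppose that for each $J=J_j$,*
$$\Sigma_J\succeq\frac I2,\qquad \max_{i\in J}\|(\Delta_J)_i\|\le\frac{\epsilon}{32},\qquad \|\Delta_J\|\le\min\Big(\frac14,\ \frac{\epsilon}{140}\sqrt{\frac d{\log n}}\Big).$$
*Then the columns $x'$ in Algorithm 1 are independent with laws $N(0,(\Sigma+\Delta)_{J_j})$. They respect the adaptive budget with probability at least $1-3n^{-2}$.*

To erase $k$ directions, we replace their contribution to $\Sigma$ by $(k/r)I$. The rows of $\Delta_J$ then have norm about $\sqrt{kd}/r$. Comparing this with $\epsilon$ gives Theorem 1.

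The next lemma is a converse. It shows that every coupling must pay for a change in covariance.

**Lemma 6.** *Let $x\sim N(0,\Sigma)$ and $x'\sim N(0,\Sigma')$ be coupled arbitrarily, with $\|\Sigma\|,\|\Sigma'\|\le2$. Let $T$ be symmetric with $\|T_i\|\le\omega_i$. Then*
$$\langle T,\Sigma-\Sigma'\rangle\le64\,\ell\sum_i\omega_i\big(\Pr[x_i\ne x_i']+\epsilon\big).$$

By duality, this yields a test statistic that is Lipschitz in a weighted Hamming distance. We choose each weight to be a row term plus a column term. The two budgets then control the two terms separately, which gives Theorem 2.

## 5 Future Work

We do not know whether the rate in Theorem 2 can be attained in polynomial time. Its proof also uses that a random subspace contains no nearly sparse vector, so it does not determine the minimax loss over all of $\mathcal A$. The logarithmic gaps remain open, and we have not optimized the condition $n\ge m^4$. Finally, Theorem 4 is only an upper bound, so the separation may be larger than the one proved here.

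## A Appendix

We use three standard facts.

**(F1)** A sum of independent indicators with mean at most $t/8$ reaches $t$ with probability at most $(e/8)^t\le e^{-t}$. A binomial variable with mean $\mu$ leaves $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}$. In particular, $\Omega$ is balanced with probability at least $1-n^{-2}$.

**(F2)** ([18], Theorem 4.6.1 and its proof.) If $B$ is an $N\times s$ matrix of independent uniform signs, then with probability at least $1-2e^{-t^2}$,
$$\|B^TB-NI\|\le C\big(\sqrt N(\sqrt s+t)+(\sqrt s+t)^2\big).$$

**(F3)** (Kantorovich–Rubinstein; [19], Theorem 1.14.) Let $D$ be a bounded lower semicontinuous metric on $\mathbb R^s$. The infimum of $\mathbb E D(x,x')$ over couplings of two laws equals the supremum of $\mathbb Ef(x)-\mathbb Ef(x')$ over measurable functions $f$ that are 1-Lipschitz for $D$.

### Proof of Theorem 1

*Proof.* Write $A=[A^{(0)},A^{(1)}]$, where $A^{(1)}$ has $k$ columns. Set
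$$\Delta=\frac krI-A^{(1)}A^{(1)T},\qquad\text{so that}\qquad \Sigma+\Delta=A^{(0)}A^{(0)T}+\frac krI .$$
Fix a balanced $\Omega$ and $J=J_j$. We check the hypotheses of Lemma 5, using $\gamma^2\ge C_0(k+\log n)$.

Apply (F2) with $s=|J|$ and $t=\sqrt d$, once with $N=r$ and once with $N=k$. Except with probability $4e^{-d}$, we obtain $\Sigma_J\succeq I/2$ and
$$\|\Delta_J\|\le C\,\frac{\sqrt{kd}+d}{r}=C\epsilon\,\frac{\sqrt k+\sqrt d}{\gamma}.$$
The middle expression is at most $1/4$ because $d\le r/C_0$. Since $d\ge\log n$, the last is at most $2CC_0^{-1/2}\epsilon\sqrt{d/\log n}$. This gives the required operator norm bound.

The diagonal of $\Delta$ is zero. Given row $i$ of $A$, the variables $r\Delta_{ii'}$ for $i'\ne i$ are independent sums of $k$ uniform signs. Such a sum $\xi$ satisfies $\mathbb Ee^{\xi^2/(4k)}\le\sqrt2$. Markov's inequality and $|J|\le2d$ give
$$\Pr\big[\|(\Delta_J)_i\|^2>8kd/r^2\big]\le2^de^{-2d}\le e^{-d}.$$
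Moreover, $\sqrt{8kd}/r=\epsilon\sqrt{8k}/\gamma\le\epsilon/32$. By a union bound, all hypotheses of Lemma 5 hold with probability at least $1-2n^{-2}$ over $(A,\Omega)$.

When they hold, the adversary runs Algorithm 1, and $X'$ denotes the array of columns $x'$. Otherwise the adversary does nothing, and we define $X'$ by a fresh draw from the laws $N(0,(\Sigma+\Delta)_{J_j})$. In both cases, the law of $X'$ given $(A,\Omega)$ depends only on $(A^{(0)},\Omega)$. Hence $(\Omega,X')$ is independent of $A^{(1)}$. The adversary's output equals $X'$ with probability at least $1-5n^{-2}$. For $k=r$ we have $\Sigma+\Delta=I$.

Now run any estimator on $(\Omega,X')$. Its output $\widehat P$ is independent of $A^{(1)}$, so $\mathbb E\|\widehat PA^{(1)}\|_F^2=k$. On the other hand, $\|A^{(1)}\|_F^2=km/r$. With probability at least $0.95$, therefore,
$$\|(I-\widehat P)A^{(1)}\|_F^2\ge\frac{km}r-20k\ge0.99\,\frac{km}r .$$
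Since $PA^{(1)}=A^{(1)}$, the left side is at most $\mathrm{dist}(\widehat P,P)^2\,km/r$. It is also at most $\mathrm{loss}(\widehat P,P)\|A\|^2$, and $\|A\|^2\le1.1m/r$ with high probability by Lemma 7. Both claims follow. □

### Proof of Lemma 5

*Proof.* Since $x\sim N(0,\Sigma_J)$, the variables $y,g,w$ in step 1 have the stated independent laws. Given $(y,g)$, the vector $\widetilde w-v$ is standard Gaussian. Thus
$$x'=y+\tfrac12(I+F)g+\tfrac12(\widetilde w-v)$$
is a sum of three independent centered Gaussians. Its covariance is
$$\Sigma_J-\tfrac12I+\tfrac14(I+4\Delta_J)+\tfrac14I=\Sigma_J+\Delta_J .$$
Different columns are treated independently.

Given $(y,g)$, the events $x_i\ne x_i'$ are independent. Each has probability equal to the total variation distance between $N(0,1)$ and $N(v_i,1)$, which is at most $|v_i|/2$. The inequality $|\sqrt{1+t}-1|\le|t|$ for $t\ge-1$ gives $F^2\preceq16\Delta_J^2$. Hence
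$$\|F_i\|\le\epsilon/8,\qquad \|F\|\le4\|\Delta_J\| .$$

*Rows.* Each observed entry changes with probability at most $\mathbb E|v_i|/2\le\epsilon/16$, independently along a row. Each row has at least $pn/2\ge d/2$ observations. By (F1), it exceeds its budget with probability at most $e^{-\epsilon d/2}\le n^{-3}$.

*Columns.* By Gaussian concentration, except with probability $n^{-3}$,
$$\|v\|\le\|F\|_F+3\|F\|\sqrt{\log n}\le\frac{\epsilon\sqrt{|J|}}8+\frac{12\epsilon\sqrt d}{140}\le\frac{\epsilon\sqrt{|J|}}4 .$$
On this event, the conditional mean number of changes is at most $\sqrt{|J|}\,\|v\|/2\le\epsilon|J|/8$. By (F1), the column exceeds its budget with conditional probability at most $e^{-\epsilon|J|}\le n^{-3}$.

A union bound over rows and columns completes the proof. □

### Proof of Theorem 2

Let $A$ have entries $\pm1/\sqrt r$. Call a set $J$ *good for $A$* if $d/2\le|J|\le2d$ and $\|A_JA_J^T-I\|\le1/2$. Below, a random $J$ contains each row independently with probability $p$.

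**Lemma 7.** *There is an absolute constant $\alpha>0$ such that, in the noiseless case under Assumption 2, a random sign factor has the following properties with probability at least $1-3n^{-2}$.*

1. *The eigenvalues of $A^TA$ lie in $[0.9m/r,\,1.1m/r]$.*
2. *Every $u$ in the column space satisfies $\|u_I\|\le\|u\|/4$ for all sets $I$ with $|I|\le\alpha m$.*
3. *A random $J$ is good for $A$ with probability at least $1-n^{-4}$.*

*Proof.* Property 1 is (F2) with $N=m$, $s=r$ and $t=\sqrt r$.

For property 2, apply (F2) to each set $I$ of size $N=\lfloor\alpha m\rfloor$, with $s=r$ and $t^2=N\log(em/N)+r$. Except with total probability $2e^{-r}$, all these sets satisfy
$$r\|A_I\|^2\le C\big(\alpha m\log(e/\alpha)+r\big).$$
Choose $\alpha$ small and then $C_0$ large, so that the right side is at most $0.9m/16$. Together with property 1, this proves property 2.

By (F1) and (F2), the probability over both $A$ and $J$ that $J$ is not good is at most $2e^{-d/8}+2e^{-d}\le n^{-6}$. Markov's inequality gives property 3. □

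Call a sign factor *regular* if it has these three properties.

**Lemma 8.** *Let $A,A'$ be regular, and put $Q=AA^T-A'A'^T$ and $b=\|Q\|_F/(m\sqrt\alpha)$. There are a symmetric matrix $T$ and a nonnegative vector $a$ such that*
$$\|T-Q\|_F\le\tfrac12\|Q\|_F,\qquad |T_{ii'}|\le a_i+a_{i'},\qquad \|a\|^2\le mb^2 .$$

*Proof.* Let $P$ project onto the column space of $A$. Put $Q^{(1)}=PQ$ and $Q^{(2)}=(I-P)Q=-(I-P)A'A'^T$. The columns of $Q^{(1)}$ lie in the column space of $A$. The rows of $Q^{(2)}$ lie in the column space of $A'$. Their squared Frobenius norms sum to $\|Q\|_F^2$.

Let $a_i$ be the larger of the norms of column $i$ of $Q^{(1)}$ and row $i$ of $Q^{(2)}$, divided by $\sqrt{\alpha m}$. Then $\|a\|^2\le mb^2$.

In column $i$ of $Q^{(1)}$ and in row $i$ of $Q^{(2)}$, set to zero all entries of magnitude greater than $a_i$. At most $\alpha m$ entries of each vector are affected. By property 2, each matrix changes by at most a quarter of its Frobenius norm. Let $T$ be the symmetric part of the sum of the two truncated matrices. Symmetrization preserves the entry bound and does not increase the distance to $Q$. □

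*Proof of Theorem 2.* We construct one test for each ordered pair $(A,A')$ of regular factors. Take $Q,T,a,b$ from Lemma 8.

**Step 1: a transport bound.** Suppose $J$ is good for both factors. For $i\in J$, put
$$\omega_i^J=\sqrt{2d}\,a_i+\|a_J\| .$$
Then $\|(T_J)_i\|\le\omega_i^J$ and $\sum_{i\in J}\omega_i^J\le4d\|a_J\|$. Let $K_J$ be the optimal transport cost between $N(0,A_JA_J^T)$ and $N(0,A'_JA_J'^T)$ for the metric
$$D_J(x,x')=\sum_{i\in J}\omega_i^J\,\mathbf 1[x_i\ne x_i'] .$$
Lemma 6 gives
$$\langle T_J,Q_J\rangle\le64\ell\,\big(K_J+4\epsilon d\|a_J\|\big).$$
For all other sets $J$, put $K_J=0$.

We average over a random $J$. The diagonal of $Q$ is zero, so
$$\mathbb E\langle T_J,Q_J\rangle=p^2\langle T,Q\rangle\ge\tfrac12p^2\|Q\|_F^2 .$$
The sets that are not good contribute at most $2n^{-4}\|T\|_F\|Q\|_F\le\frac14p^2\|Q\|_F^2$. Also $\mathbb E\|a_J\|\le\sqrt p\,\|a\|\le\sqrt d\,b$. Writing $\eta=\epsilon d^{3/2}b$, we conclude that
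$$\tfrac14p^2\|Q\|_F^2\le64\ell\,(\mathbb EK_J+4\eta).\tag{1}$$

**Step 2: the tests.** By (F3), choose $f_J$ that is 1-Lipschitz for $D_J$ and whose expectation under $A$ exceeds that under $A'$ by at least $K_J/2$. Take $f_J=0$ if $K_J=0$, and normalize so that $f_J(0)=0$. Then $|f_J|\le4d\sqrt m\,b$. Define
$$\Phi(M)=\frac1n\sum_jf_{J_j}\big((M_{ij})_{i\in J_j}\big).$$
For a factor $B$, let $\varphi(B)$ be the expectation of $\Phi$ on clean data generated by $B$.

Condition on the true factor $A^*$ being regular. By Hoeffding's inequality,
$$|\Phi(X)-\varphi(A^*)|\le\eta\qquad\text{and}\qquad\frac1n\sum_j\|a_{J_j}\|\le2\sqrt d\,b,$$
except with probability $3\exp(-n\epsilon^2d/(32m))$. We have $n\ge m^4$ and $\epsilon^2d=(\epsilon d)^2/d\ge C_0^2/m$. There are at most $4^{mr}$ pairs. Thus both bounds hold for all pairs simultaneously, except with probability $n^{-2}$.

Suppose also that $\Omega$ is balanced. An adaptive adversary changes at most $2\epsilon pn$ entries per row and $2\epsilon d$ per column. Since $\sum_ia_i\le mb$,
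$$|\Phi(M)-\Phi(X)|\le\frac1n\Big(2\epsilon pn\sqrt{2d}\sum_ia_i+2\epsilon d\sum_j\|a_{J_j}\|\Big)\le7\eta .$$
Hence $|\Phi(M)-\varphi(A^*)|\le8\eta$ for every pair.

**Step 3: the estimator.** Choose any regular $\widehat A$ that satisfies $|\Phi(M)-\varphi(\widehat A)|\le8\eta$ for every pair. Return the projection $\widehat P$ onto its column space. On the events above, $A^*$ is one such choice.

For the pair $(A^*,\widehat A)$ we obtain
$$\tfrac12\mathbb EK_J\le\varphi(A^*)-\varphi(\widehat A)\le16\eta .$$
Substituting in (1), with $p=d/m$ and $b=\|Q\|_F/(m\sqrt\alpha)$, gives $\|Q\|_F\le C\ell\epsilon m/\sqrt d$. Finally, $(I-\widehat P)Q=(I-\widehat P)A^*A^{*T}$. Therefore
$$\mathrm{loss}(\widehat P,P)\le\Big(\frac r{0.9m}\Big)^2\|Q\|_F^2\le C\ell^2\frac{\epsilon^2r^2}d .\qquad\square$$

### Proof of Lemma 6

*Proof.* Put $\zeta_i=(x_i-x_i')\,(T(x+x'))_i$. Since $T$ is symmetric, $\sum_i\zeta_i=x^TTx-x'^TTx'$. Thus $\sum_i\mathbb E\zeta_i=\langle T,\Sigma-\Sigma'\rangle$.

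If $\omega_i=0$, then $\zeta_i=0$. Otherwise, each of $x_i$, $x_i'$, $(Tx)_i/\omega_i$ and $(Tx')_i/\omega_i$ is a centered Gaussian of variance at most 2. If all four have magnitude at most $\sqrt t/2$, then $|\zeta_i|\le t\omega_i$. Hence
$$\Pr\big[|\zeta_i|>t\omega_i\big]\le8e^{-t/16}.$$
Also $\zeta_i=0$ whenever $x_i=x_i'$. Splitting at $t=16\ell$ gives
$$\mathbb E|\zeta_i|\le16\ell\,\omega_i\Pr[x_i\ne x_i']+\omega_i\int_{16\ell}^\infty8e^{-t/16}\,dt=16\ell\,\omega_i\Pr[x_i\ne x_i']+64\epsilon\,\omega_i .$$
Sum over $i$ and use $\ell\ge1$. □

### Proof of Theorem 3

*Proof of (a).* By (F2), there is an $m\times(r+1)$ sign matrix $B$ with $0.9mI\preceq B^TB\preceq1.1mI$. Let $A$ consist of the first $r$ columns of $B/\sqrt\rho$. In the noiseless case, Lemma 7 lets us also require that $A$ be regular.

Let $u$ and $u'$ be the last two columns of $B/\sqrt\rho$. Put
$$\phi=\min\Big(1,\frac{\gamma}{1120\sqrt{\log n}}\Big),\qquad u_\phi=u\cos\phi+u'\sin\phi .$$
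Let $A'$ be $A$ with $u$ replaced by $u_\phi$. Both factors lie in $\mathcal A$. The distance from $u_\phi/\|u_\phi\|$ to the column space of $A$ is at least $\sqrt{0.9/1.1}\,\sin\phi\ge\phi/2$. The two column spaces are therefore at distance at least $\phi/2$.

The entries of $\Delta=u_\phi u_\phi^T-uu^T$ have magnitude at most $4\phi/\rho$. For $|J|\le2d$ this gives
$$\|(\Delta_J)_i\|\le4\phi\sqrt{2d}/\rho,\qquad\|\Delta_J\|\le8\phi d/\rho .$$
These meet the bounds of Lemma 5, by the choice of $\phi$ and because $d\le\rho/C_0$. The condition $\Sigma_{J_j}\succeq I/2$ always holds in the noisy case. In the noiseless case it holds for all $j$ with probability at least $1-n^{-3}$, by regularity.

Thus attacked data from $A$ can be coupled to equal clean data from $A'$ with high probability. On that event, an estimator errs by at least $\phi/4$ for one of the two factors. One of its two failure probabilities is therefore at least $0.4$. □

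Both spectral upper bounds use the following estimates. Write $\Psi=\psi(X)$.

**Lemma 9.** *Under Assumptions 1 and 2 with $n\ge m^4$, each of the following holds with probability at least $1-n^{-2}$.*

1. *For a given $Y$ independent of $\Omega$, with entries bounded by $\tau$, every entry of $\mathcal G(Y)-YY^T/n$ has magnitude at most $C\epsilon/\sqrt\rho$.*
2. *We have $\|\Psi\Psi^T/n-\Sigma\|_F\le C\epsilon m/\sqrt\rho$ and $\|\Psi\|^2\le Cmn/\rho$. The diagonal entries of $\Psi\Psi^T/n$ are at most $C$.*

*Proof.* The assumptions give $np^2\ge\log n$, $(\log n)/n\le m^{-3}$ and $\tau^2\le10\log m\le C\epsilon d$. By Bernstein's inequality and a union bound, every entry in part 1 is at most
$$C\tau^2\sqrt{\frac{\log n}{np^2}}\le\frac{C\tau^2}{d\sqrt m}\le\frac{C\epsilon}{\sqrt\rho}.$$

For part 2, let $x\sim N(0,\Sigma)$ and $\Gamma=\mathbb E\,\psi(x)\psi(x)^T$. By Hoeffding's inequality, every entry of $\Psi\Psi^T/n-\Gamma$ is at most
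$$C\tau^2m^{-3/2}\le C\min(\epsilon/\sqrt\rho,\,1/m).$$
It remains to bound $\Gamma$.

We have $\Gamma_{ii}\le\Sigma_{ii}\le5$, $\|\Sigma\|\le3m/\rho$ and $\Pr[|x_i|>\tau]\le2e^{-\tau^2/10}=\epsilon$. Put $h(x)=x-\psi(x)$ and $H=\mathbb E\,h(x)h(x)^T$. Both $\psi(x)$ and $h(x)$ have mean zero. Apply the Gaussian Poincaré inequality $\operatorname{Var}f(x)\le\mathbb E\,\nabla f^T\Sigma\nabla f$ to their linear functionals. This gives
$$\|\Gamma\|\le\|\Sigma\|,\qquad\|H\|\le\epsilon\|\Sigma\|,\qquad H_{ii}\le\epsilon\Sigma_{ii}.$$
The first bound yields the claim about $\|\Psi\|$.

Gaussian integration by parts gives $\mathbb E\,h(x)x^T=\Lambda\Sigma$, where $\Lambda$ is diagonal with entries $\Pr[|x_i|>\tau]$. Hence $\Gamma-\Sigma=H-\Lambda\Sigma-\Sigma\Lambda$. Since $\|G\|_F^2\le\|G\|\operatorname{tr}G$ for $G\succeq0$,
$$\|\Gamma-\Sigma\|_F\le3\epsilon\sqrt{\|\Sigma\|\operatorname{tr}\Sigma}\le C\epsilon m/\sqrt\rho .\qquad\square$$

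Put $E=\mathcal G(\psi(M))-\Sigma$. The gap after the $r$th eigenvalue of $\Sigma$ is at least $m/(2\rho)$. The Davis–Kahan theorem gives
$$\mathrm{dist}(\widehat P,P)\le4\rho\|E\|/m.\tag{2}$$
We also use that an operator norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum.

*Proof of (b).* We may assume $\tau\gamma\le1$, since otherwise the claim is trivial. Then $\epsilon\le\sqrt d/\rho\le1/\sqrt\rho$. By Lemma 9,
$$\|\mathcal G(\Psi)-\Sigma\|\le C\epsilon m/\sqrt\rho .$$
In particular $\|\mathcal G(\Psi)\|\le Cm/\rho$. The same lemma bounds the diagonal of $\mathcal G(\Psi)$ by $C$.

Let $\Psi_\Omega$ equal $\Psi$ on $\Omega$ and zero elsewhere. Then
$$\Psi_\Omega\Psi_\Omega^T=np^2\mathcal G(\Psi)+(np-np^2)\operatorname{diag}\mathcal G(\Psi).$$
It follows that $\|\Psi_\Omega\|^2\le Cnp\,(d/\rho+1)\le Cnp$.

Let $R$ equal $\psi(M)-\Psi$ on $\Omega$ and zero elsewhere. Its entries are bounded by $2\tau$ and are supported on the corruptions. For balanced $\Omega$, the two budgets give $\|R\|\le4\tau\epsilon p\sqrt{mn}$.

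Off the diagonal, $\mathcal G(\psi(M))-\mathcal G(\Psi)$ agrees with
$$\frac{R\Psi_\Omega^T+\Psi_\Omega R^T+RR^T}{np^2}.$$
Its diagonal entries have magnitude at most $2\epsilon\tau^2$. Deleting the diagonal of a matrix at most doubles its norm. Therefore
$$\frac\rho m\|E\|\le C\Big(\epsilon\sqrt\rho+\tau\gamma+\tau^2\epsilon^2\rho+\frac{\epsilon\tau^2\rho}m\Big).$$
Each term is at most $C\tau\gamma$. For the first, use $d\le\rho$. The third equals $(\tau\gamma)^2d/\rho$, and the fourth equals $\tau\gamma\cdot\tau\sqrt d/m$. The claim follows from (2). □

### Proof of Theorem 4

*Proof.* For an oblivious adversary, the full matrix $Y=\psi(X+S)$ is independent of $\Omega$. Part 1 of Lemma 9 therefore applies to the corrupted matrix itself.

Write $Y=\Psi+R$. The budgets give
$$\|R\|\le2\tau\epsilon\sqrt{mn},\qquad\|R\|_F^2\le4\tau^2\epsilon mn .$$
By Lemma 9,
$$E=E_0+\frac{R\Psi^T+\Psi R^T}n+\frac{RR^T}n,\qquad\|E_0\|_F\le\frac{C\epsilon m}{\sqrt\rho}.$$
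Using $\|\Psi\|^2\le Cmn/\rho$, we obtain
$$\rho\|E\|/m\le C\big(\tau\epsilon\sqrt\rho+\tau^2\epsilon^2\rho\big).$$
Since $\mathrm{dist}\le1$, inequality (2) proves the first claim.

For the second, write $L=\mathrm{loss}(\widehat P,P)$. The choice of $\widehat P$ gives $\langle\Sigma+E,\widehat P-P\rangle\ge0$. Also,
$$\langle\Sigma,P-\widehat P\rangle=\|(I-\widehat P)A\|_F^2\ge\frac{m}{2\rho}L .$$
The first two terms of $E$ together have Frobenius norm at most $C\tau m\sqrt{\epsilon/\rho}$. The third is positive semidefinite with trace at most $4\tau^2\epsilon m$. Thus
$$\frac m{2\rho}L\le\langle E,\widehat P-P\rangle\le C\tau m\sqrt{\frac\epsilon\rho}\,\sqrt{2L}+4\tau^2\epsilon m .$$
Solving gives $L\le C\tau^2\epsilon\rho\le C\epsilon\rho\ell$. □
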